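# Fixed-Separation Hiemstra–Jones Probabilities Determine Granger Causality

Claude

*Autonomous unpublished manuscript*

**Abstract** Bai et al. (2017b) test for multivariate nonlinear causality by comparing four probabilities that two stretches of a series, a fixed time apart, stay close. The relation they test is not equivalent to Granger non-causality. We ask whether the four probabilities nevertheless determine whether causality is present. For series with positive densities and geometrically fading conditional dependence, discrete or continuous and of any dimension, we prove that they do. When the lead length is $m$ times the separation, the ratio of the two sides of the relation has a limit that extends analytically to real $m$. Its value at $m=0$ is one plus a chi-square measure of causality, up to an error geometrically small in the lag length. It follows that the test detects every causal series of the class for some choice of its parameters. The result fails for the pooled probabilities of the original Hiemstra–Jones test, needs unbounded $m$, and does not extend to all geometrically mixing series.

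**Keywords:** nonlinear Granger causality, Hiemstra–Jones test, identification, transfer operator

## 1 Introduction

Since Granger (1969), one series has been called a cause of another if its past improves the prediction of the other. Linear autoregressions can miss such an improvement. Hiemstra and Jones (1994), building on Baek and Brock (1992), therefore proposed a nonparametric test (hereafter, the HJ test) based on four probabilities that two stretches of the data are close. Bai et al. (2010) carried it over to vector series.

Diks and Panchenko (2005, 2006) showed that the relation among these probabilities can fail when there is no causality. Later tests accordingly use other quantities, such as local densities (Diks and Wolski, 2016), residual moments (Shi and Shah, 2026) or kernel methods (Tian et al., 2026). Bai et al. (2017a, 2017b) kept the four probabilities but observed that they depend on the time $l$ between the two stretches. The HJ test pools all separations, whereas their test fixes one. Both papers close by asking for a better relation to test.

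This raises a prior question: *do the four probabilities contain enough information to decide whether one series causes the other?* If a causal and a non-causal series share all of them, no relation among them can characterize causality.

Earlier results on pooled probabilities suggest a negative answer. Grendár et al. (2013) found a Markov chain with the correlation integrals of an independent sequence. Jizba et al. (2012) noted that Rényi transfer entropy, whose order-two version corresponds to the HJ ratio at small radius, can vanish under dependence. We know of no earlier treatment of the question at fixed separations.

We show that fixing the separation changes the answer. Once the lead length exceeds $l$, the two stretches overlap, and closeness forces the series to repeat itself. The probabilities then become moments of the likelihood of one period, and we recover a measure of causality by extrapolating in the number of periods.

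Several ingredients are borrowed. Jizba et al. (2012) point out that a family of Rényi orders carries more information than one order. Pollicott and Weiss (2003) study how far sums over periodic orbits determine a potential. Such sums do not change when one series is shifted in time against the other, so the direction of causality has to be read from the factors at the ends of the window. Our transfer operator tools are those of Bowen (1975) and Ruelle (1978).

Section 2 recalls the test. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. Proofs are in the Appendix.

## 2 The Multivariate Nonlinear Causality Test at a Fixed Separation

Let $Z_t=(X_t,Y_t)$, $t\in\mathbb Z$, be strictly stationary, with $X_t\in\mathbb R^{n_1}$ and $Y_t\in\mathbb R^{n_2}$. Write $X_{[i,j)}=(X_i,\dots,X_{j-1})$ and $X_{<t}=(\dots,X_{t-2},X_{t-1})$. We use causality in the distributional sense of Granger (1980).

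**Definition 2.1.** $\{Y_t\}$ *does not Granger cause* $\{X_t\}$ if $X_0$ and $Y_{<0}$ are conditionally independent given $X_{<0}$. Otherwise $\{Y_t\}$ *Granger causes* $\{X_t\}$.

Throughout, all components have a common lag length $L$ and a common lead length $M$. With $\|\cdot\|$ the maximum norm and $e>0$, put
$$\mathcal A_M=\{\|X_{t+l}-X_t\|<e,\ -L\le t<M\},\qquad \mathcal B=\{\|Y_{t+l}-Y_t\|<e,\ -L\le t<0\}.$$
The four probabilities $C_j=C_j(M,L,e;l)$ are
$$C_1=P(\mathcal A_M\cap\mathcal B),\quad C_2=P(\mathcal A_0\cap\mathcal B),\quad C_3=P(\mathcal A_M),\quad C_4=P(\mathcal A_0).$$
Bai et al. (2017b) estimate them by time averages and test
$$H_0(M,L,e;l):\quad C_1/C_2=C_3/C_4$$
with the statistic $T_n=\sqrt n\,(\hat C_1/\hat C_2-\hat C_3/\hat C_4)$.

**Remark.** Let $C_j(M,L,e;\infty)$ be obtained by replacing $Z_{t+l}$ with $Z'_t$, where $\{Z'_t\}$ is an independent copy of the series. We call these the *pooled* probabilities. For absolutely regular series they are the limits of the estimators of Hiemstra and Jones (1994) and Bai et al. (2010); see Aaronson et al. (1996).

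## 3 Recovering Causality from the Four Probabilities

Let each scalar component take values either in a finite set, with counting measure, or in a nondegenerate closed interval, possibly unbounded, with Lebesgue measure. Let $\mathcal X$ and $\mathcal Y$ be the resulting product spaces. A *block* is a finite collection of the vectors $X_t$ and $Y_t$, not necessarily at consecutive times. We write $p$ for joint and conditional densities of blocks.

**Definition 3.1.** The series is *regular* if the following conditions hold.

(i) Every block has a positive continuous density, and the densities $f$ of $X_0$ and $h$ of $Y_0$ vanish at infinity.

(ii) There are $K<\infty$ and $0<\tau<1$ such that
$$|\log p(c\mid a,b)-\log p(c\mid b)|\le K\tau^n \tag{1}$$
for all $n\ge0$ and all values of disjoint blocks $a,b,c$, whenever every time in $c$ exceeds every time in $a$ by at least $n$. The block $b$ may be empty.

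Regularity places no restriction on the direction of causality and is preserved by standardization. Section 4 verifies it for several model classes.

For a value $z=(b,y)$ of $(X_{[-L,0)},Y_{[-L,0)})$, let $P_{b,y}$ and $P_b$ be the conditional laws of the whole future $X_{[0,\infty)}$ given $(b,y)$ and given $b$. Define
$$D_L(z)=\int\Big(\frac{dP_{b,y}}{dP_b}-1\Big)^2dP_b,\qquad G_L=\frac{\int p(z)^2D_L(z)\,dz}{\int p(z)^2\,dz}.$$
Thus $G_L$ is an average chi-square divergence between the forecasts made with and without the lags of $Y$.

**Theorem 3.1.** *To every regular series and every $L\ge1$ there corresponds a function $R_L$, continuous on $[0,\infty)$ and real analytic on $(0,\infty)$, with the following properties.*

*(a) For $m=1,2,\dots$,*
$$R_L(m)=\lim_{l\to\infty}\ \lim_{e\downarrow0}\ \frac{C_1/C_2}{C_3/C_4}\,(ml,L,e;l).$$

*(b) $R_L$ is determined by the probabilities $C_j(M,L,e;l)$.*

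*(c) $R_L(0)=1+G_L+O(\tau^L)$ as $L\to\infty$.*

*(d) If $\{Y_t\}$ does not Granger cause $\{X_t\}$, then $R_L(0)\to1$. If it does, then $\liminf_L R_L(0)>1$.*

*In particular, two regular series with the same four probabilities at all parameter values are either both causal or both non-causal.*

At $M=0$ the ratio in (a) is trivially one. Causality therefore appears as a gap between its actual and its extrapolated value at lead zero. Part (b) does not follow from (a), because values at the integers need not determine an analytic function. We prove it by interpolating at finite $l$ before taking the limit; the formula is (A.7).

The theorem also has a consequence for the test as it stands.

**Theorem 3.2.** *Suppose that the series is regular and that $\{Y_t\}$ Granger causes $\{X_t\}$. For every sufficiently large $L$ there is $l_0$ with the following property. Every $l\ge l_0$ has a multiple $M$ such that $H_0(M,L,e;l)$ is false for all sufficiently small $e$. For these parameters, $T_n/\sqrt n$ converges almost surely to a nonzero constant.*

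The test then has power tending to one whenever its variance estimate is bounded in probability. For finite Markov chains, one finite list of tests serves for all alternatives.

**Corollary 3.1.** *Fix finite $\mathcal X$ and $\mathcal Y$, an order $r$, and a radius $e$ smaller than every distance between distinct states. There is a finite set of triples $(M,L,l)$ such that every causal stationary Markov chain of order $r$ with positive transition probabilities violates $H_0(M,L,e;l)$ for a triple in the set.*

The next theorem shows why fixed separations, long leads and an assumption beyond mixing are needed.

**Theorem 3.3.** *In each case below there is a stationary series in which $\{Y_t\}$ Granger causes $\{X_t\}$, although the stated probabilities do not change when $\{Y_t\}$ is replaced by a copy independent of $\{X_t\}$.*

*(a) The series is regular, and the probabilities are all the pooled ones. The series may be taken binary or continuous.*

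*(b) For any given $N$, the series is regular, and the probabilities are all $C_j(M,L,e;l)$ with $L<l$ and $M\le Nl$.*

*(c) The series is integer valued and strongly mixing at a geometric rate, with $n_1=n_2=1$, and the probabilities are all $C_j(M,L,e;l)$.*

## 4 Examples

For a function $\varphi$ of a one-sided sequence, let $\operatorname{var}_n\varphi$ be the supremum of $|\varphi(u)-\varphi(u')|$ over sequences that agree in their last $n$ entries.

**Proposition 4.1.** *Let $\zeta_t=(X_t,Y_t,W_t)$ be stationary, where $W_t$ is an optional unobserved variable in a Polish space. Suppose that the law of $\zeta_t$ given its past is*
$$\exp\{U(\zeta_{\le t})\}\,f_0(x_t)h_0(y_t)\,dx_t\,dy_t\,\mu(dw_t).$$
*Here $f_0,h_0$ are positive continuous densities vanishing at infinity, $\mu$ is a probability measure, and $U$ is bounded and continuous with geometrically decaying $\operatorname{var}_nU$. Then $\{(X_t,Y_t)\}$ is regular.*

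For finite alphabets this is closely related to known results on factors of Gibbs measures (Piraino, 2018). The proposition covers Markov chains of any order with positive continuous transition densities on finite or compact state spaces of the above form. It also covers the nonlinear autoregressions
$$Z_{i,t}=F_i(Z_{t-1},\dots,Z_{t-r})+\sigma_i(Z_{t-1},\dots,Z_{t-r})\,\varepsilon_{i,t}$$
with independent Student innovations and bounded continuous $F_i$ and $\log\sigma_i$.

We next compute $R_1$ in two simple models. Let $(\xi_t,\eta_t)$ be i.i.d. pairs with finitely many values, and put
$$p_i=P(\xi_0=i),\qquad \omega_i=\sum_jP(\eta_0=j\mid\xi_0=i)^2,$$
$$\pi(s)=\frac{\sum_ip_i^{1+s}\omega_i}{\sum_ip_i^{1+s}},\qquad \pi_*=\sum_jP(\eta_0=j)^2.$$
Given that $\xi$ has a common value at $k+1\ge2$ times, the probability that $\eta$ agrees at two specified ones is $\pi(k)$.

In **Model I**, $X_t=\xi_t$ and $Y_t=\eta_{t+1}$. There is causality exactly when $\xi_0$ and $\eta_0$ are dependent. In **Model II**, $X_t=\xi_t$ and $Y_t=\eta_t$, and there is none. Formula (A.6) gives
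$$R_1(s)=\pi(s)/\pi_*\ \text{ in Model I},\qquad R_1(s)=\pi(s+1)/\pi(1)\ \text{ in Model II}.$$
Table 1 uses the binary law
$$P(\xi_0=0)=\tfrac23,\qquad P(\eta_0=1\mid\xi_0=0)=0.4,\qquad P(\eta_0=1\mid\xi_0=1)=0.1, \tag{2}$$
for which $\omega_0=0.52$, $\omega_1=0.82$ and $\pi(1)=\pi_*=0.58$.

**Table 1.** Values of $R_1(s)$ under (2).

| | $s=0$ | $s=1$ | $s=2$ | $s=3$ |
|---|---|---|---|---|
| Model I (causal) | 1.0690 | 1 | 0.9540 | 0.9270 |
| Model II (non-causal) | 1 | 0.9540 | 0.9270 | 0.9122 |

At $s=1$ the tested relation holds in the causal model and fails in the non-causal one. The extrapolated value at $s=0$ classifies both correctly.

## 5 Conclusion and Remarks

For regular series, the fixed-separation probabilities determine Granger causality and the pooled ones do not. The condition $R_L(0)\to1$ is a relation among the same four probabilities that is exactly equivalent to non-causality. The hypotheses $H_0$, taken together, are strictly stronger than non-causality, so a rejection alone still does not establish a causal link.

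These are population results. The reconstruction uses rare events and analytic continuation, and we do not propose it as a finite-sample procedure. Regularity excludes Gaussian autoregressions and the simulation model of Bai et al. (2017b). Theorem 3.3(c) shows that it cannot simply be replaced by mixing, but we do not know the weakest sufficient condition.

## Appendix

Constants in $O(\cdot)$ are uniform in the values of the variables and in $l$ and $m$. They may depend on $L$ and $s$, except in Steps 4 and 5 of A2.

### A1: Transfer operators and periodic averages

Let $\Omega$ be the set of left-infinite sequences over a measurable space, and let $uz$ denote $u$ with $z$ appended. Fix $0<\gamma<1$ and put $[\varphi]=\sup_{n\ge0}\gamma^{-n}\operatorname{var}_n\varphi$. Let $\mathbb H$ be the complex Banach algebra of measurable functions with $\|\varphi\|=\sup|\varphi|+[\varphi]<\infty$. Consider operators
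$$\mathcal L\varphi(u)=\int\exp\{\psi(uz)\}\varphi(uz)\,\mu(dz), \tag{A.1}$$
where $\psi$ is real, $[\psi]\le B$, and $\mu$ is a finite nonzero measure. Choose $D$ with $D':=\gamma(B+D)<D$, and let $\mathcal C=\{\varphi>0:[\log\varphi]\le D\}$.

The first lemma is a form of the Ruelle–Perron–Frobenius theorem. We include Bowen's argument because we need general state spaces and products of different operators.

**Lemma A1.** *(i) The operators (A.1) preserve $\mathcal C$. There is $\rho<1$ such that, for any product $\mathcal P$ of $n$ of them and any $\varphi,\varphi'\in\mathcal C$, the oscillation of $\log(\mathcal P\varphi/\mathcal P\varphi')$ is $O(\rho^n)$. The constants depend only on $B,D,\gamma$.*

*(ii) A single $\mathcal L$ has an algebraically simple eigenvalue $\kappa>0$ on $\mathbb H$, with eigenfunction $\phi\in\mathcal C$. The rest of its spectrum has modulus at most $\rho\kappa$. Hence $\kappa^{-n}\mathcal L^n$ converges in norm to a projection $\Pi\varphi=\nu(\varphi)\phi$, where $\nu$ is a positive functional and $\nu(\phi)=1$.*

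*Proof.* Appending $z$ increases the number of agreeing entries by one, so $[\log\mathcal L\varphi]\le D'$ for $\varphi\in\mathcal C$. Let $F=\mathcal L\varphi$, and let $F'$ be the largest multiple of $\mathcal L\varphi'$ not exceeding $F$. Then $F'\ge\exp(-2D)F$.

Put $\epsilon=(D-D')/(D+D')$. On the convex set $\beta\le\alpha$, the partial derivatives of $\log(\exp\alpha-\epsilon\exp\beta)$ are bounded in modulus by $1/(1-\epsilon)$ and $\epsilon/(1-\epsilon)$. Therefore
$$[\log(F-\epsilon F')]\le D'\,\frac{1+\epsilon}{1-\epsilon}=D.$$
With $\rho=1-\epsilon\exp(-2D)$, this proves the case $n=1$ of
$$\mathcal P\varphi=a\,\mathcal P\varphi'+r,\qquad a\ge0,\quad r\in\mathcal C,\quad r\le\rho^n\,\mathcal P\varphi. \tag{A.2}$$
The general case follows by induction, applying the case $n=1$ to the pair $(r,\mathcal P\varphi')$. This gives (i).

Fix $u_0\in\Omega$. By (i), the logarithms of $\mathcal L^n1/\mathcal L^n1(u_0)$ are uniformly Cauchy. The limit $\phi$ lies in $\mathcal C$ and satisfies $\mathcal L\phi=\kappa\phi$ for some $\kappa>0$.

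Use (A.2) with $\varphi'=\phi$, and note that $\|r\|\le(1+D)\sup r$ for $r\in\mathcal C$. For $\varphi\in\mathcal C$, the distance from $\kappa^{-n}\mathcal L^n\varphi$ to $\mathbb C\phi$ is then $O(\rho^n\sup\varphi)$. Every real $\varphi$ with $\|\varphi\|\le1$ satisfies $\varphi+1+1/D\in\mathcal C$. Thus the operator induced by $\mathcal L$ on $\mathbb H/\mathbb C\phi$ has spectral radius at most $\rho\kappa$, which gives (ii). ∎

Now let the series be regular. The left side of (1) is symmetric in $a$ and $c$. Splitting any block $b$ at time $t$ and applying (1) twice with $n=0$ gives
$$p(x_t\mid b)=f(x_t)\exp O(1),\qquad p(y_t\mid b)=h(y_t)\exp O(1). \tag{A.3}$$
By (1), conditional log densities converge uniformly as the conditioning window grows to a half-line or to the whole line. By martingale convergence, the limits give continuous versions of the conditional densities. We always use these versions, and (1) extends to them.

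Let $g(x_{\le t})=p(x_t\mid x_{<t})$ and $\psi(x_{\le t})=\log\{g(x_{\le t})/f(x_t)\}$. Then $\psi$ is bounded and continuous, and $\operatorname{var}_n\psi=O(\tau^n)$. Identify $x\in\mathcal X^l$ with its periodic extension, and put
$$\lambda(x)=\prod_{t=0}^{l-1}g(x_{\le t}),\qquad \Lambda_l=\sup_{\mathcal X^l}\lambda,\qquad \langle\varphi\rangle_{s,l}=\frac{\int\lambda^{1+s}\varphi\,dx}{\int\lambda^{1+s}\,dx}\quad(s\ge0).$$
Two facts will be used below. First, $\lambda(x)=p(x_{[0,l)})\exp O(1)$, so $\int\lambda\,dx=O(1)$. Second, changing one entry of $x\in\mathcal X^l$ changes $\sum_{t=0}^{l-1}\psi(x_{\le t})$ by at most $B_0=\sum_{n\ge0}\operatorname{var}_n\psi$.

Call a bounded measurable function on $\mathcal X^{\mathbb Z}$ *almost local* if its values at two sequences agreeing on $[-n,n)$ differ by $O(\tau^n)$.

**Lemma A2.** *For almost local $\varphi$, the limit $\langle\varphi\rangle_s=\lim_l\langle\varphi\rangle_{s,l}$ exists. It is continuous for $s\ge0$ and real analytic for $s>0$, and $\langle\varphi\rangle_0=E\varphi(X)$.*

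*Proof.* Take $\gamma=\tau^{1/3}$. We first make the standard reduction to one-sided functions. Let $\varphi_n$ be $\varphi$ with all entries outside $[-n,n)$ replaced by a fixed state. Shifted by $n$ places, $\varphi_n-\varphi_{n-1}$ is a function of $x_{[-2n,0)}$ with norm $O(\tau^n\gamma^{-2n})$ in $\mathbb H$. These norms are summable, and all the averages concerned are shift invariant. We may therefore assume that $\varphi\in\mathbb H$ is a function of $x_{<0}$.

Lemma A1 applies to
$$\mathcal L_s\varphi(u)=\int f(x)^{1+s}\exp\{(1+s)\psi(ux)\}\varphi(ux)\,dx.$$
Let $N=\lfloor l/3\rfloor$. Fix a periodic $x^0$, and condition the periodic sequence $x$ to equal $x^0$ on $[N,l-N)$. Let $\tilde x$ equal $x$ on $[-N,N)$ and $x^0$ elsewhere. Since $x$ and $\tilde x$ agree on $[N-l,l-N)$,
$$\lambda(x)=\prod_{t=-N}^{l-N-1}g(\tilde x_{\le t})\,\exp O(\tau^N),\qquad \varphi(x_{<0})=\varphi(\tilde x_{<0})+O(\gamma^N).$$
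The conditional average of $\varphi$ is therefore
$$\frac{\mathcal L_s^N(\varphi\,\mathcal L_s^Nk)}{\mathcal L_s^{2N}k}\,(x^0_{<-N})+o(1),\qquad k(u)=\prod_{t=N}^{l-N-1}g(ux^0_N\cdots x^0_t)^{1+s}.$$
Here $[\log k]=O(1)$. After scaling to supremum one, $k$ is bounded in $\mathbb H$ and bounded away from zero, uniformly in $x^0$ and $l$. By Lemma A1(ii), the ratio converges uniformly in $x^0$. Hence
$$\langle\varphi\rangle_s=\nu_s(\varphi\phi_s)=\frac{\Pi_s(\varphi\,\Pi_s1)}{\Pi_s1}(u_0).$$

Because $f$ is bounded, $s\mapsto f^{1+s}\in L^1$ is holomorphic for $\operatorname{Re}s>0$ and continuous on $[0,\infty)$. The map $s\mapsto\exp\{(1+s)\psi\}\in\mathbb H$ is entire. So $\mathcal L_s$ is holomorphic for $\operatorname{Re}s>0$ and norm continuous on $[0,\infty)$.

A simple eigenvalue that is separated in modulus from the rest of the spectrum remains so under small perturbations. Its projection varies continuously, or holomorphically, with the operator (Kato, 1976, Chapters IV and VII). This proves the stated continuity and analyticity.

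Finally, $\mathcal L_01=1$ and $\mathcal L_0^n\varphi(X_{<0})=E[\varphi(X_{<n})\mid X_{<0}]$. Taking expectations and letting $n\to\infty$ gives $\langle\varphi\rangle_0=E\varphi$. ∎

**Lemma A3.** *There is $\delta>0$, independent of $s$ and $l$, such that*
$$J(s,l):=\int(\lambda/\Lambda_l)^s\,\lambda\,dx\ \ge\ \delta^l\,\tau^{sl/2}.$$

*Proof.* The set $\mathcal X_0=\{f\ge\exp(-B_0)\max f\}$ is compact. Replacing an entry outside $\mathcal X_0$ by a maximizer of $f$ increases $\lambda$. So $\Lambda_l$ is attained at some $x^*\in\mathcal X_0^l$.

The function $\log g$ is uniformly continuous on the compact set of sequences whose entries are within distance one of $\mathcal X_0$. Hence there is $\epsilon>0$, independent of $l$, such that moving all entries of $x^*$ by at most $\epsilon$ changes each $\log g(x_{\le t})$ by at most $\frac12\log(1/\tau)$.

These perturbations fill a subset of $\mathcal X^l$ of measure at least $\delta_1^l$, on which $\lambda\ge\tau^{l/2}\Lambda_l$. A constant sequence shows that $\Lambda_l\ge\delta_2^l$. Here $\delta_1,\delta_2>0$ do not depend on $l$. Take $\delta=\delta_1\delta_2\tau^{1/2}$. ∎

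### A2: Proof of Theorem 3.1

**Step 1: small radius.** Fix $L$, take $l\ge L$, and let $M=ml$ with $m\ge1$. Let $d_j$ be the number of scalar differences of continuous components in the event defining $C_j$. We claim that $(2e)^{-d_j}C_j\to c_j\in(0,\infty)$ as $e\downarrow0$, where
$$c_1(m)=\iint p\big(x_{[-L,(m+1)l)},\,Y_{[-L,0)}=y,\,Y_{[l-L,l)}=y\big)\,dy\,dx,$$
$$c_2=\int p\big(Z_{[-L,0)}=z,\,Z_{[l-L,l)}=z\big)\,dz.$$
Here $x$ ranges over sequences of period $l$. The limits $c_3(m)$ and $c_4$ are the same expressions with $Y$ omitted.

For small $e$, closeness of discrete components means equality. For $C_1$, use $X_{[0,l)}$, $Y_{[-L,0)}$ and the differences as coordinates. The Jacobian has modulus one. By (A.3) and the boundedness of $f$ and $h$, the density is dominated by a multiple of $\prod_{0\le t<l}f(x_t)\prod_{-L\le t<0}h(y_t)$. Dominated convergence proves the claim for $C_1$, and the other cases are identical.

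By (1),
$$\lim_{l\to\infty}\frac{c_2}{c_4}=\vartheta_L:=\frac{\iint p(b,y)^2\,db\,dy}{\int p(b)^2\,db}. \tag{A.4}$$

**Step 2: moments.** For $x\in\mathcal X^{\mathbb Z}$, with $y$ a value of $Y_{[-L,0)}$, define
$$v(x)=p(x_{[-L,0)})\prod_{t\ge0}\frac{p(x_t\mid x_{[-L,t)})}{g(x_{\le t})},\qquad w(x)=v(x)\int p(y\mid x_{[-L,\infty)})\,p(y\mid x)\,dy.$$
The logarithm of the $t$-th factor has modulus at most $K\tau^{t+L+1}$. Together with (A.3), this shows that $v$ and $w$ are positive and bounded.

They are also almost local. Suppose that $x$ and $x'$ agree on $[-n,n)$, with $n\ge L$. The logarithm of the $t$-th factor changes by $O(\tau^{n+t})$ if $t<n$, and by $O(\tau^t)$ otherwise. By (1), the two conditional densities of $y$ change by factors $\exp O(\tau^n)$.

For periodic $x$, the chain rule gives
$$p(x_{[-L,(m+1)l)})=\lambda(x)^{m+1}v(x)\exp O(\tau^{ml}).$$
Put
$$w_l(x)=v(x)\int p\big(Y_{[-L,0)}=y,\,Y_{[l-L,l)}=y\mid x_{[-L,\infty)}\big)\,dy.$$
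Both $Y$ windows lie before time $l$. By (1), dropping the values of $x$ from time $(m+1)l$ onward changes this conditional density by a factor $\exp O(\tau^{ml})$. Consequently
$$c_1(m)=\{1+O(\tau^{ml})\}\int\lambda^{m+1}w_l\,dx,\qquad c_3(m)=\{1+O(\tau^{ml})\}\int\lambda^{m+1}v\,dx. \tag{A.5}$$

Again by (1), the two $Y$ windows are conditionally independent up to a factor $\exp O(\tau^l)$. By stationarity and periodicity, the second has conditional density
$$p(y\mid x_{[-L-l,\infty)})=p(y\mid x)\exp O(\tau^l).$$
Thus $w_l=w\exp O(\tau^l)$ on periodic sequences.

Under the weight $\lambda^{1+s}$, the conditional density of $x_{[-L,0)}$ given the other entries is at least a constant times $\prod_{-L\le t<0} f(x_t)^{1+s}$, by the bound $B_0$. Also, $v$ is at least a constant times $\prod_{-L\le t<0}f(x_t)$. So $\langle v\rangle_s>0$, and we may define
$$R_L(s)=\frac{\langle w\rangle_s}{\vartheta_L\,\langle v\rangle_s}. \tag{A.6}$$
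Lemma A2 gives continuity and analyticity. Together with (A.4) and (A.5), it also gives (a).

**Step 3: interpolation.** Write $s=n+\theta$, with $n\ge1$ an integer and $0\le\theta<1$. Let $N=\lceil\tau^{-l}\rceil$ and
$$Q(u)=u^n\sum_{k=0}^N\binom\theta k(u-1)^k=\sum_{m=n}^{n+N}q_mu^m.$$
Since $\sum_{k\ge1}|\binom\theta k|\le1$, for $0<u\le1$ we have
$$|Q(u)-u^s|\le u^n(1-u)^N\le(n/N)^n=O(\tau^{nl}).$$
For the same reason,
$$\sum_m|q_m|\tau^{ml}\le2\tau^{nl}(1+\tau^l)^N=O(\tau^{nl}).$$

Define $S_j(s,l)=\sum_mq_m\Lambda_l^{-m}c_j(m)$ for $j=1,3$. By (A.5) and $\int\lambda\,dx=O(1)$,
$$\Lambda_l^{-m}c_1(m)=\int(\lambda/\Lambda_l)^m\lambda w_l\,dx+O(\tau^{ml}),$$
and likewise for $c_3(m)$ with $v$. The two bounds on $Q$ therefore give
$$S_1(s,l)=J(s,l)\langle w_l\rangle_{s,l}+O(\tau^{nl}),\qquad S_3(s,l)=J(s,l)\langle v\rangle_{s,l}+O(\tau^{nl}).$$
By Lemma A3, the errors are $o(J(s,l))$ as soon as $\tau^{s/2-1}<\delta$. Hence, for every sufficiently large real $s$,
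$$R_L(s)=\lim_{l\to\infty}\frac{S_1(s,l)/c_2}{S_3(s,l)/c_4}. \tag{A.7}$$

The function $\lambda$ is continuous and the finite measure $\lambda v\,dx$ has full support. So (A.5) gives $\Lambda_l=\lim_mc_3(m)^{1/m}$. The right side of (A.7) thus depends only on the four probabilities and on $\tau$.

Any two regular series satisfy (1) with a common $\tau$. If their probabilities agree, their functions $R_L$ agree for large $s$. By analyticity and continuity they agree on $[0,\infty)$. This proves (b).

**Step 4: the value at zero.** Write $b=X_{[-L,0)}$ and $c=X_{[0,\infty)}$. Uniformly in $L$, we have $v(X)=p(b)\exp O(\tau^L)$. Therefore
$$Ev=\int p(b)^2\,db\cdot\exp O(\tau^L).$$
The tower property gives $E[p(y\mid X)\mid b,c]=p(y\mid b,c)$, so
$$Ew=E\Big[p(b)\int p(y\mid b,c)^2\,dy\Big]\exp O(\tau^L).$$
By Bayes' formula, $dP_{b,y}/dP_b=p(y\mid b,c)/p(y\mid b)$. The last expectation consequently equals
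$$\iint p(b,y)^2\{1+D_L(b,y)\}\,db\,dy.$$
Lemma A2 now gives $R_L(0)=(1+G_L)\exp O(\tau^L)$. By (1), $dP_{b,y}/dP_b\le\exp K$, so $G_L$ is bounded. This proves (c).

**Step 5: causality.** Suppose that there is no causality. By stationarity and the chain rule, $X_{[0,k)}$ is independent of $Y_{<0}$ given $X_{<0}$, for every $k$. The continuous functions $p(x_{[0,k)}\mid z_{<0})$ and $p(x_{[0,k)}\mid x_{<0})$ agree almost surely. They therefore agree everywhere, since the series has full support. By (1),
$$\frac{p(x_{[0,k)}\mid z_{[-L,0)})}{p(x_{[0,k)}\mid x_{[-L,0)})}=\exp O(\tau^L)$$
uniformly in $k$. Thus $G_L=O(\tau^{2L})$.

Suppose instead that there is causality. Then $p(x_0\mid z_{<0})\ne p(x_0\mid x_{<0})$ at some point. By continuity and uniform convergence, there are $k$, $\epsilon>0$, and nonempty bounded open sets $O\subset(\mathcal X\times\mathcal Y)^k$ and $O'\subset\mathcal X$, such that
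$$|p(x_0\mid z_{[-L,0)})-p(x_0\mid x_{[-L,0)})|\ge\epsilon$$
for all large $L$, whenever $z_{[-k,0)}\in O$ and $x_0\in O'$. The chi-square divergence is at least the squared $L^1$ distance. So $D_L\ge(\epsilon\int_{O'}dx)^2>0$ whenever $z_{[-k,0)}\in O$.

By (1), $p(z_{[-L,0)})$ is within a factor $\exp K$ of $p(z_{[-L,-k)})p(z_{[-k,0)})$. The normalized weight $p(z)^2$ therefore gives the event $z_{[-k,0)}\in O$ a mass of at least
$$\exp(-4K)\,\frac{\int_Op(z_{[-k,0)})^2\,dz}{\int p(z_{[-k,0)})^2\,dz}>0.$$
This bound does not depend on $L$, so $\liminf_LG_L>0$. With (c), this proves (d). ∎

### A3: Proofs of Theorem 3.2 and Corollary 3.1

Take $L$ so large that $R_L(0)>1$. Suppose that, for infinitely many $l$, we had $c_1(m)/c_2=c_3(m)/c_4$ for every $m\ge1$. By linearity, $S_1/c_2=S_3/c_4$ for these $l$. Formula (A.7) would give $R_L(s)=1$ for all large $s$, and hence $R_L(0)=1$, a contradiction.

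Every large $l$ thus admits an $m$ with $c_1(m)c_4\ne c_2c_3(m)$. Since $d_1+d_4=d_2+d_3$, Step 1 shows that $H_0(ml,L,e;l)$ fails for all small $e$. By (1) with $b$ empty, the series is mixing. The ergodic theorem gives the assertion about $T_n$. ∎

For the corollary, the stationary probabilities are rational functions of the transition probabilities, with denominators that do not vanish when all transitions are positive. Each $H_0(M,L,e;l)$ is therefore the vanishing of a polynomial. By Hilbert's basis theorem, finitely many of these polynomials generate the ideal generated by all of them. A chain satisfying those finitely many hypotheses satisfies all of them, at this radius and at every smaller one. By Theorem 3.2 it is non-causal. ∎

### A4: Proof of Theorem 3.3

**(a)** Take Model I with the law (2), which is causal and regular. Since $\pi(1)=\pi_*$, the events $\{\xi_t=\xi'_t\}$ and $\{\eta_t=\eta'_t\}$ are independent. These pairs of events are also independent over $t$. The pooled probabilities are therefore those of independent series.

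For a continuous example we use the classical fact that the modulus of a characteristic function does not determine its phase. Let $f(x)=(2/\pi)(1+x^2)^{-2}$, whose characteristic function is $\hat f(u)=(1+|u|)\exp(-|u|)$. Let $\beta\ne0$ be a real, smooth, odd function on $\mathbb R^2$ with compact support disjoint from the axes.

The function $\hat f(u)\hat f(u')[\exp\{i\epsilon\beta(u,u')\}-1]$ is Hermitian, smooth and compactly supported, and each of its derivatives is $O(\epsilon)$. Its inverse Fourier transform is therefore real and $O(\epsilon f(x)f(y))$. For small $\epsilon>0$, it follows that
$$\hat f(u)\hat f(u')\exp\{i\epsilon\beta(u,u')\}$$
is the characteristic function of a dependent pair $(\xi_0,\eta_0)$. This pair has marginals $f$ and a continuous density between $\frac12f(x)f(y)$ and $\frac32f(x)f(y)$.

Model I is then causal, and it is regular by Proposition 4.1. The difference of two independent copies of the pair has characteristic function $\hat f(u)^2\hat f(u')^2$, exactly as for $\epsilon=0$. The pooled probabilities depend only on these differences.

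**(b)** Use Model I with $\xi_0\in\{0,1\}^d$, where $2^d\ge N+3$, and with distinct positive probabilities $p_1,\dots,p_{2^d}$. Let $\eta_0$ be binary, with $P(\eta_0=1\mid\xi_0=i)=\frac13+\epsilon u_i$. Then $\omega_i=\frac59-\frac23\epsilon(u_i-3\epsilon u_i^2)$. We have $\pi_*=\pi(1)=\dots=\pi(N+1)=\frac59$ provided that
$$\sum_ip_iu_i=0,\qquad \sum_ip_i^{k+1}(u_i-3\epsilon u_i^2)=0\quad(1\le k\le N+1).$$

Set $u_{N+3}=1$, and $u_i=0$ for $i>N+3$. At $\epsilon=0$ this is a linear system in $u_1,\dots,u_{N+2}$ with an invertible Vandermonde matrix. The implicit function theorem gives a solution for small $\epsilon>0$, with all probabilities positive. The $u_i$ are not all equal, so the model is causal, and it is regular.

For $e>1$ all four probabilities equal one. For $e\le1$ closeness is equality, and $\mathcal B$ says that $\eta_t=\eta_{t+l}$ for $-L<t\le0$. When $L<l$, these $t$ lie in distinct residue classes modulo $l$, and the classes are independent.

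In the class of $t$, the event $\mathcal A_M$ says that $\xi_t=\xi_{t+l}=\dots=\xi_{t+kl}$, where $k=\#\{j\ge0:t+jl<M\}\le N+1$. This class contributes $\pi(k)$ to $P(\mathcal B\mid\mathcal A_M)$ if $k\ge1$, and $\pi_*$ if $k=0$. Hence $P(\mathcal B\mid\mathcal A_M)=(5/9)^L=P(\mathcal B)$ for $0\le M\le Nl$.

**(c)** We first construct a mixing series in which no word is immediately repeated. Let $\{\varepsilon_t\}$ be independent fair bits. Let $k_t(l)$ be the largest $k\ge0$ such that the words of length $l$ ending at $t,t-l,\dots,t-kl$ are all equal. Then $P(k_t(l)\ge k)=2^{-kl}$. By the Borel–Cantelli lemma, $(k_t(l))_{l\ge1}$ is almost surely a finitely supported sequence of integers. Let $V_t$ be a fixed one-to-one integer code of this sequence together with $\varepsilon_t$.

Suppose that $V_u=V_{u-l}$ for $t-l<u\le t$. The two corresponding bit words agree, so $k_t(l)=k_{t-l}(l)+1$. This contradicts $V_t=V_{t-l}$. Thus $l$ consecutive equalities at separation $l$ are impossible.

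To check mixing, resample the bits at times $\le0$. This gives a copy $\{\tilde V_t\}$ independent of $V_{\le0}$. The value of $k_t(l)$ is decided by the last $(k_t(l)+2)l$ bits. If its two versions differ, the larger value $k$ satisfies $2kl\ge(k+1)l>t$. Therefore
$$P(V_t\ne\tilde V_t)\le2\sum_{kl>t/2}2^{-kl}\le2\sum_{j>t/2}j2^{-j}.$$
Summing over $t\ge n$ shows that the strong mixing coefficients decay geometrically.

Now take $(\xi_t,\eta_t)$ with the law (2), independent of $\{V_t\}$, and set
$$X_t=\xi_t+2V_t,\qquad Y_t=\eta_{t+1}.$$
This series is geometrically mixing. The parity of $X_0$ is independent of $X_{<0}$ but depends on $Y_{-1}$, so the series is causal.

It remains to show that $P(\mathcal A_M\cap\mathcal B)=P(\mathcal A_M)P(\mathcal B)$ for all $M\ge0$. If $e>1$, then $\mathcal B$ is certain. If $e\le1$ and $M+L\ge l$, then $\mathcal A_M$ is impossible. If $e\le1$ and $M+L<l$, the pairs $\{t,t+l\}$ with $-L\le t\le M$ are disjoint, and the factorization follows from $\pi(1)=\pi_*$ as in (a). ∎

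### A5: Proof of Proposition 4.1

For a block $a$, let $q(a)$ be $p(a)$ divided by the product of the corresponding factors $f_0$ and $h_0$. If $a$ lies between times $i$ and $j$, then
$$q(a)=E\big[(\mathcal L_i\cdots\mathcal L_j1)(\zeta_{<i})\big].$$
Here $\mathcal L_t$ has the form (A.1) with $\psi=U$. Its measure is $f_0\,dx\otimes h_0\,dy\otimes\mu$, except that each vector of $a$ at time $t$ has its factor replaced by a point mass.

By bounded convergence, $q$ is positive and continuous. Changing the state at one time changes $\sum_tU(\zeta_{\le t})$ by at most $\sum_n\operatorname{var}_nU$. So adding one vector to a block changes $q$ by a factor $\exp O(1)$. In particular, condition (i) holds.

For (1), let $a$ lie at times $\le0$ and $c$ at times $\ge n$, where $n\ge1$. Use one window for all the blocks. The product $\mathcal P=\mathcal L_1\cdots\mathcal L_{n-1}$ depends only on $b$. The later operators, applied to $1$, give functions $\varphi_c$ and $\varphi$ in $\mathcal C$, according as $c$ is included or not. The earlier operators and the expectation give positive linear functionals $I_a$ and $I$, according as $a$ is included or not. Then
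$$\frac{p(c\mid a,b)}{p(c\mid b)}=\frac{I_a(\mathcal P\varphi_c)}{I_a(\mathcal P\varphi)}\bigg/\frac{I(\mathcal P\varphi_c)}{I(\mathcal P\varphi)}.$$
Both fractions on the right lie between the infimum and the supremum of $\mathcal P\varphi_c/\mathcal P\varphi$. By Lemma A1(i), their ratio is $\exp O(\rho^n)$.

For $n=0$, delete the members of $c$ at time zero. This changes the ratio by a factor $\exp O(1)$ and reduces the problem to $n=1$. ∎

## References

Aaronson, J., Burton, R., Dehling, H., Gilat, D., Hill, T. and Weiss, B. (1996). Strong laws for L- and U-statistics. *Transactions of the American Mathematical Society* 348.

Baek, E. G. and Brock, W. A. (1992). A general test for nonlinear Granger causality: bivariate model. Working paper.

Bai, Z., Hui, Y., Lv, Z., Wong, W.-K. and Zhu, Z.-Z. (2017a). The Hiemstra-Jones test revisited. arXiv:1701.03992.

Bai, Z., Hui, Y., Lv, Z., Wong, W.-K., Zheng, S. and Zhu, Z.-Z. (2017b). A new test of multivariate nonlinear causality. arXiv:1703.01102.

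Bai, Z., Wong, W.-K. and Zhang, B. (2010). Multivariate linear and nonlinear causality tests. *Mathematics and Computers in Simulation* 81.

Bowen, R. (1975). *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms*. Springer.

Diks, C. and Panchenko, V. (2005). A note on the Hiemstra-Jones test for Granger non-causality. *Studies in Nonlinear Dynamics and Econometrics* 9(2).

Diks, C. and Panchenko, V. (2006). A new statistic and practical guidelines for nonparametric Granger causality testing. *Journal of Economic Dynamics and Control* 30.

Diks, C. and Wolski, M. (2016). Nonlinear Granger causality: guidelines for multivariate analysis. *Journal of Applied Econometrics* 31.

Granger, C. W. J. (1969). Investigating causal relations by econometric models and cross-spectral methods. *Econometrica* 37.

Granger, C. W. J. (1980). Testing for causality: a personal viewpoint. *Journal of Economic Dynamics and Control* 2.

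Grendár, M., Majerová, J. and Špitalský, V. (2013). Strong laws for recurrence quantification analysis. arXiv:1302.1734.

Hiemstra, C. and Jones, J. D. (1994). Testing for linear and nonlinear Granger causality in the stock price-volume relation. *Journal of Finance* 49.

Jizba, P., Kleinert, H. and Shefaat, M. (2012). Rényi's information transfer between financial time series. *Physica A* 391. arXiv:1106.5913.

Kato, T. (1976). *Perturbation Theory for Linear Operators*, 2nd edition. Springer.

Piraino, M. (2018). Projections of Gibbs states for Hölder potentials. *Journal of Statistical Physics* 170.

Pollicott, M. and Weiss, H. (2003). Free energy as a dynamical invariant (or can you hear the shape of a potential?). *Communications in Mathematical Physics* 240.

Ruelle, D. (1978). *Thermodynamic Formalism*. Addison-Wesley.

Shi, J. and Shah, R. D. (2026). Conditional independence testing in time series. arXiv:2609.20772.

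Tian, Y., Waterbury, A. and Düker, M.-C. (2026). RKHS-based inference for nonlinear Granger causality via conditional centering. arXiv:2609.22007.
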